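# Adaptive Poisson regression under absolute regularity: the exact price of dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a bounded function $\lambda$ from counts $Y_i$ with conditional law $\mathrm{Poisson}(\lambda(X_i))$, where the covariates are stationary and $\beta$-mixing. Kroll proved an oracle inequality with variance term $D\log n/n$ for models of dimension $D$, assuming $\beta_k=O(k^{-9})$, and asked whether the logarithm is necessary.

We construct a data-driven estimator that satisfies an oracle inequality in the integrated norm for every mixing rate. Its variance term is of order $D/n$ whenever $\beta_k=O(1/k)$. This condition is necessary in the minimax sense.

For $\beta_k=O(k^{-\theta})$ with any $\theta>0$, dependence adds the term $(D/n)^\theta\exp(-cn/D^{1+1/\theta})+n^{-\theta}$, and we prove a lower bound of the same form. We also determine the minimax rates over bounded Sobolev ellipsoids for every smoothness and every $\theta$. The estimator attains them without knowing either parameter.

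## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary process in a Polish space $\mathbb X$, with known marginal law $P$. Given $\mathbf X=(X_1,\dots,X_n)$, the counts $Y_1,\dots,Y_n$ are independent Poisson variables with means $\lambda(X_i)$. The task is to estimate $\lambda$ in $L^2(P)$ when both its regularity and the dependence of the covariates are unknown.

The closest earlier work is that of Kroll [Kro19]. For nested models of dimensions $D_m$, he shows that a penalized projection estimator satisfies
$$
\mathbb E\|\tilde\lambda-\lambda\|^2\lesssim\min_m\Big\{\|\lambda-\lambda_m\|^2+\frac{D_m\log(n+2)}n\Big\}, \tag{1}
$$
where $\lambda_m$ is the projection of $\lambda$ on the model $m$. He assumes $\beta_k=O(k^{-9})$, and that a given histogram approximates $\lambda$ in supremum norm. The necessity of the logarithm is the principal question left open there.

Several related results are known. For regression in exponential families, Brown, Cai and Zhou [BCZ10] obtain adaptive rates without logarithmic loss on a deterministic design. Chen [Che22] allows an unknown design, with independent data, Hellinger loss and a logarithmic factor.

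Under $\beta$-mixing, penalized least squares was studied by Baraud, Comte and Viennet [BCV01]. Asin and Johannes [AJ16] obtain bounds without logarithm for additive noise, under conditions that include $\sum_k k\beta_k<\infty$. Lerasle [Ler09] treats density estimation when $\beta_k=O(k^{-\theta})$ with $\theta>3$. The sharp square-loss bounds of [ZTPM24] exclude an event of probability $(n/k)\beta_k$, where $k$ is a block length. Deb and Mukherjee [DM24] allow non-summable coefficients and show that sufficiently complex classes can keep their independent-data rates. To our knowledge, the optimal cost of dependence in an oracle inequality such as (1) has not been determined.

We determine this cost. For $\beta_k=O(k^{-\theta})$ with any $\theta>0$, our main theorem gives
$$
\mathbb E\|\hat\lambda-\lambda\|^2\lesssim\min_m\Big\{\|\lambda-\lambda_m\|^2+\frac{D_m}n+\Big(\frac{D_m}n\Big)^{\theta}e^{-cn/D_m^{1+1/\theta}}\Big\}+n^{-\theta}.
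$$
It applies to all the model collections of [Kro19] and needs no histogram approximation. Each of the last three terms is unavoidable.

Our estimator differs from Kroll's. It is of least squares type, and its penalty contains an observable quantity that measures how much of $\mathbb X$ the design leaves uncovered. We bound this quantity without coupling the sample to independent blocks.

Section 2 defines the estimator, and Section 3 states the result for independent covariates. Section 4 contains the main theorem, the lower bounds and the Sobolev rates. Section 5 concludes. The proofs are in the appendices.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2(P)$, $L^1(P)$ and $L^\infty(P)$. We put $\|t\|_n^2=n^{-1}\sum_it(X_i)^2$ and $\bar Y=n^{-1}\sum_iY_i$. Throughout, $B=\|\lambda\|_\infty$ is finite.

For matrices, $\preceq$ is the semidefinite order and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive numerical constants whose values may change. The symbols $\lesssim,\gtrsim,\asymp$ allow constants that depend on fixed parameters, but not on $n$ or on dimensions.

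### 2.2. Models

**Assumption 2.1.** The family $(S_m)_{m\in\mathcal M_n}$ is a finite nested family of linear spaces of dimensions $D_m\ge1$. Each $S_m$ has an orthonormal basis in $L^2(P)$, written as a vector $\varphi$, such that
$$|\varphi(x)|^2\le d_m:=\Phi^2D_m\qquad\text{for all }x\in\mathbb X.$$

These are the structural conditions of [Kro19]. Integration shows that $d_m\ge D_m$. The orthogonal projection of $\lambda$ on $S_m$ is denoted by $\lambda_m$.

### 2.3. Dependency assumptions

For $k\ge1$, let $\beta_k$ be the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge k})$ and the product of its two marginals.

**Assumption 2.2.** We have $\beta_k\le b_k$ for $k\ge1$, where $b=(b_k)_{k\ge0}$ is non-increasing, $b_0=1$ and $b_k\to0$.

The sequence $b$ is unknown to the statistician. Put $q_j=\min\{k\ge1:b_k\le2^{-j}\}$, $T_0=0$ and $T_j=q_1+\dots+q_j$. For $x\ge0$ and $d\ge1$ define
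$$
\delta(x)=2^{-\max\{j:\,T_j\le x\}},\qquad \ell(d)=d\,T_{\lceil\log_2(12d)\rceil},\qquad \rho(x,d)=\delta(x/d)\,e^{-x/\ell(d)}+\delta(x).
$$
The functions $\delta$ and $\rho(\cdot,d)$ are non-increasing. Since $q_j\le T_j$, we have $b_k\le\delta(k)$.

**Example 2.3.** If $\delta(x)=2^{-j}$, then $x<T_{j+1}$. This gives the following estimates.

(a) For independent covariates, $T_j=j$ and $\delta(x)=2^{-\lfloor x\rfloor}$.

(b) We call $b$ *arithmetic* if $b_k=\min(1,\bar b\,k^{-\theta})$ with $\bar b\ge1$ and $\theta>0$. Then $T_j\lesssim2^{j/\theta}$, so $\delta(x)\lesssim x^{-\theta}$ and $\ell(d)\lesssim d^{1+1/\theta}$.

(c) If $b_k=O(\log k/k)$, then $T_j\lesssim j2^j$, so $\delta(x)\lesssim\log(x+2)/x$.

### 2.4. Adaptive estimation via model selection

We follow the penalized contrast principle of [BBM99]. Put $c_0=2^{-19}$. The *uncovered mass* of the model $m$ is
$$
U_m=\inf\Big\{\int v\,dP\ :\ 0\le v\le1,\ \ \|t\|_n^2+\int vt^2\,dP\ge c_0\|t\|^2\ \text{ for all }t\in S_m\Big\}.
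$$
It is the amount of $P$ that must be added to the empirical measure in order to control the norm on $S_m$. It is a convex, continuous function of the empirical Gram matrix.

To estimate the size of $\lambda$, fix any $\xi\ge1$; the default is $\xi=1$. With $(y)_k=y(y-1)\cdots(y-k+1)$, set
$$
M_k=\frac1n\sum_{i=1}^n(Y_i)_k,\qquad \hat B=\xi\vee4\max_{k\ge3}M_k^{1/k}.
$$
Only finitely many $M_k$ are non-zero. The contrast and the penalty are
$$
\Upsilon(f)=\|f\|_n^2-\frac2n\sum_{i=1}^nY_if(X_i)+Q(f),\qquad Q(f)=\int(f^2-2\hat B^2)_+\,dP,
$$
$$
\operatorname{pen}(m)=\kappa\,\bar Y\,\frac{d_m}n+\hat B^2U_m,\qquad \kappa=720/c_0 .
$$
On each model, $\Upsilon$ is continuous, convex and coercive. Let $\hat\lambda_m$ be its minimizer of least norm on $S_m$. Let $\hat m$ minimize $\Upsilon(\hat\lambda_m)+\operatorname{pen}(m)$, and put $\hat\lambda=\hat\lambda_{\hat m}$.

The first result makes no use of mixing.

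**Proposition 2.4.** *Under Assumption 2.1 there is a random variable $\zeta\ge0$ with $\mathbb E[\zeta\mid\mathbf X]\le C(1+B)/n$ such that, almost surely,*
$$
\|\hat\lambda-\lambda\|^2\le C\min_{m}\Big\{\|\lambda-\lambda_m\|^2+\|\lambda-\lambda_m\|_n^2+\bar Y\frac{d_m}n+\hat B^2U_m\Big\}+C\zeta+CB^2\mathbf 1\{\hat B<B\}.
$$
*This remains true if any other non-negative statistic is used as $\hat B$.*

## 3. Independent observations

Put $\mu=\xi\vee\|\lambda\|_\infty$. Let $p>0$ be a lower bound for $P(\lambda\ge\|\lambda\|_\infty/2)$. Every bounded $\lambda$ admits such a bound.

**Theorem 3.1.** *Let Assumption 2.1 hold and let the $X_i$ be independent. Then, with $c_*>0$ depending only on $p$,*
$$
\mathbb E\|\hat\lambda-\lambda\|^2\le C\min_m\Big\{\|\lambda-\lambda_m\|^2+\|\lambda\|_1\frac{d_m}n+\mu^2e^{-cn/d_m}\Big\}+\frac{C\mu}n+C\mu^2e^{-c_*n}\mathbf 1\{\|\lambda\|_\infty>\xi\}.
$$

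Since $e^{-x}\le1/x$, all terms other than the bias are $O(D_m/n)$. So the logarithm in (1) can be removed for independent covariates.

## 4. Dependent observations

### 4.1. Upper bound

The central estimate concerns the design alone.

**Proposition 4.1.** *Under Assumptions 2.1 and 2.2, $\mathbb EU_m\le C\rho(cn,d_m)$ for every $m$.*

It leads to our main result.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. For every $n\ge1$ and every bounded $\lambda\ge0$,*
$$
\mathbb E\|\hat\lambda-\lambda\|^2\le C\min_m\Big\{\|\lambda-\lambda_m\|^2+\|\lambda\|_1\frac{d_m}n+\mu^2\rho(cn,d_m)\Big\}+\frac{C\mu}n+C\mu^2e^{-c_*n}\mathbf 1\{\|\lambda\|_\infty>\xi\},
$$
*where $c_*>0$ depends only on $p$ and $b$. In particular, if $\beta_k=O(1/k)$, then*
$$
\mathbb E\|\hat\lambda-\lambda\|^2\lesssim\min_m\Big\{\|\lambda-\lambda_m\|^2+\frac{\Phi^2D_m}n\Big\}, \tag{2}
$$
*with a constant depending only on $\mu$, $p$ and $\sup_kk\beta_k$.*

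**Remark 4.3.** If a bound on $\|\lambda\|_\infty$ is known and used as $\xi$, the constants do not depend on $p$.

This dependence can also be removed under the partition assumptions of [Kro19]. There, one is given $M\le c_\Pi n^{1/3}/(320\log n)$ cells of mass at least $c_\Pi/M$, and the histogram projection of $\lambda$ is within $B/4$ of $\lambda$ in supremum norm. For arithmetic $b$ with $\theta\ge1/2$, a modified $\hat B$ then replaces $e^{-c_*n}$ by $e^{-c'\log^3n}$, where $c'$ depends only on $b$. See Appendix B.2.

### 4.2. Lower bound

For the rest of this section, $P$ is uniform on $[0,1)$. Let $\mathcal P(b)$ be the set of stationary processes with marginal $P$ that satisfy Assumption 2.2. Let $\mathcal H_D(\xi)$ be the set of histograms on $D$ equal intervals with values in $[0,\xi]$. Define
$$
\mathcal R_n(D,\xi,b)=\sup_{\mathcal P(b)}\ \inf_{\tilde\lambda}\ \sup_{\lambda\in\mathcal H_D(\xi)}\mathbb E\|\tilde\lambda-\lambda\|^2 .
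$$
Thus the competing estimators may know the law of the covariate process.

**Theorem 4.4.** *For every $b$, every $\xi\ge1$ and $2\le D\le n$,*
$$
\mathcal R_n(D,\xi,b)\ge c\Big\{\frac{\xi D}n+\xi^2\max_{q\ge1:\ b_{q-1}\ge2/D}b_{q-1}e^{-4n/(qD)}+\xi^2b_{2n}\Big\}.
$$

The choice $q=1$ matches the term $\mu^2e^{-cn/d_m}$ of Theorem 3.1. For arithmetic mixing, the bounds match for all $n$, $D$ and $\xi$ in the stated range.

**Corollary 4.5.** *Let $b$ be arithmetic, and put*
$$
F(a)=\frac{\xi D}n+\xi^2\Big\{\Big(\frac Dn\Big)^\theta\exp\Big(-\frac{an}{D^{1+1/\theta}}\Big)+n^{-\theta}\Big\}.
$$
*There are $a_1,a_2>0$ such that $F(a_1)\lesssim\mathcal R_n(D,\xi,b)\lesssim F(a_2)$ for all $\xi\ge1$ and $2\le D\le n$. All constants depend only on $b$.*

The price of dependence therefore has an abrupt transition. It is of order $(D/n)^\theta$ for $D\ge n^{\theta/(1+\theta)}$. It falls to $n^{-\theta}$ once $D$ is below a small multiple of $(n/\log n)^{\theta/(1+\theta)}$.

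We can also identify the weakest mixing conditions for (1) and (2).

**Corollary 4.6.** *Fix $b$, and let $w_n\equiv1$ or $w_n=\log(n+2)$. The following are equivalent.*

*(i) $b_k=O(w_k/k)$.*

*(ii) There is a constant $K$ such that, for every $n$ and every collection satisfying Assumption 2.1 with $\Phi=1$, some estimator satisfies*
$$\mathbb E\|\tilde\lambda-\lambda\|^2\le K\min_m\{\|\lambda-\lambda_m\|^2+w_nD_m/n\}$$
*for all $0\le\lambda\le1$ and all processes in $\mathcal P(b)$.*

### 4.3. Sobolev ellipsoids

Let $(\phi_j)_{j\in\mathbb Z}$ be the real trigonometric basis, with $\phi_{\pm j}$ of frequency $|j|$. Let $S_m=\operatorname{span}\{\phi_j:|j|\le m\}$ for $0\le m\le n$, so that $\Phi=1$. For $s,R,L>0$ put
$$
\Theta=\Big\{\lambda:\ 0\le\lambda\le L,\ \sum_j|j|^{2s}\langle\lambda,\phi_j\rangle^2\le R\Big\}.
$$

**Theorem 4.7.** *Let $b$ be arithmetic, let $\sigma=\min(2s,1)$, and put*
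$$
\Psi_n=n^{-2s/(2s+1)}+n^{-2s\theta/(\theta+\sigma)}+n^{-\theta}.
$$
*Then*
$$\sup_{\mathcal P(b)}\inf_{\tilde\lambda}\sup_{\lambda\in\Theta}\mathbb E\|\tilde\lambda-\lambda\|^2\gtrsim\Psi_n.$$
*If $s>1/2$ or $\xi\ge L$, then*
$$\sup_{\mathcal P(b)}\sup_{\lambda\in\Theta}\mathbb E\|\hat\lambda-\lambda\|^2\lesssim\Psi_n.$$

Hence the independent-data rate persists exactly when
$$\theta\ge\max\Big\{\frac{2s}{2s+1},\ \min\Big(1,\frac1{2s}\Big)\Big\}.$$

## 5. Conclusion and outlook

Adaptation in Poisson regression costs no logarithm, and the independent-data oracle inequality extends exactly to $\beta_k=O(1/k)$. Under slower arithmetic mixing, the same estimator incurs only the unavoidable loss.

Some limitations remain. As in [Kro19], the marginal $P$ is known. Sharpness is meant in the minimax sense, so a particular model or process may allow a smaller risk. We do not claim that $\rho$ is exact for every non-arithmetic sequence $b$. Finally, $c_0$ and $\kappa$ were chosen to simplify the proofs, and they would need calibration in practice.

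## Appendix A. Proofs of Sections 2 and 3

### A.1. Proof of Proposition 2.4

Fix $m$. Put $f=\hat\lambda$, $g=\lambda_m$ and $t=f-g$. Then $t\in S_{m'}$, where $m'$ is the larger of the models $m$ and $\hat m$. Define
$$
\hat W=\|f-\lambda\|_n^2+Q(f)+\hat B^2U_{\hat m},\qquad W=\|g-\lambda\|_n^2+Q(g)+\hat B^2U_m .
$$
With $\nu(t)=n^{-1}\sum_i(Y_i-\lambda(X_i))t(X_i)$, the definition of $\hat\lambda$ gives
$$
\hat W+\kappa\bar Yd_{\hat m}/n\le W+\kappa\bar Yd_m/n+2\nu(t). \tag{3}
$$

For $0\le v\le1$ we have $\int vt^2dP\le2Q(f)+2Q(g)+8\hat B^2\int v\,dP$. We also have $\|t\|_n^2\le2\|f-\lambda\|_n^2+2\|g-\lambda\|_n^2$. The definition of $U_{m'}$ therefore gives $c_0\|t\|^2\le8(\hat W+W)$, and so
$$
\|t\|_n^2+\|t\|^2\le10c_0^{-1}(\hat W+W). \tag{4}
$$

With $\chi_{m'}$ and $\zeta$ from Lemma C.5, it follows that
$$
2\nu(t)\le\frac{\hat W+W}2+\frac{20}{c_0}\chi_{m'}^2\le\frac{\hat W+W}2+\kappa\bar Y\frac{d_m+d_{\hat m}}n+\frac{20}{c_0}\zeta .
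$$
Substituting in (3) gives $\hat W\le3W+4\kappa\bar Yd_m/n+40\zeta/c_0$.

Next, $g^2\le2(g-\lambda)^2+2\lambda^2$ implies $Q(g)\le2\|g-\lambda\|^2+2B^2\mathbf 1\{\hat B<B\}$. The claim now follows from (4) and $\|f-\lambda\|^2\le2\|t\|^2+2\|g-\lambda\|^2$. ∎

### A.2. Proof of Theorem 3.1

By Example 2.3(a), $\rho(x,d)\le4\cdot2^{-x/d}$. The result is thus a special case of Theorem 4.2. ∎

## Appendix B. Proofs of Section 4

### B.1. Proof of Proposition 4.1

We drop the index $m$. Since $U\le1$ and $\delta=1$ on $[0,1)$, we may assume $n\ge4$.

Put $n_1=\lfloor n/4\rfloor\ge n/8$. Let $G=n^{-1}\sum_i\varphi\varphi^\top(X_i)$. Let $G'$ and $G''$ be the corresponding averages over $\{1,\dots,n_1\}$ and $\{3n_1+1,\dots,4n_1\}$. Both are $\preceq8G$, so
$$
U=0\quad\text{whenever }G'\succeq2^{-16}I\ \text{ or }\ G''\succeq2^{-16}I. \tag{5}
$$

We construct a function $v$ that is admissible in the definition of $U$, depends only on $X_1,\dots,X_{2n_1}$, and satisfies
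$$
\mathbb E\int v\,dP\le C\delta(cn/d). \tag{6}
$$
Let $r=\lceil100d\rceil$ and $q=\lfloor n_1/(r+1)\rfloor$. If $q=0$, then $n\le Cd$ and $v\equiv1$ suffices. Otherwise $q\ge n/(32r)\ge cn/d$.

In the latter case, let $\Pi$ be the spectral projection of $G'$ for the eigenvalues at most $1/96$. Then $I-\Pi\preceq96G'\preceq768G$. Lemma C.2 gives $\mathbb E\operatorname{tr}\Pi\le6d\,\delta(cn/d)$.

For each $a\in\{0,\dots,q-1\}$, apply Lemma C.4 with $i_0=n_1$ and $i_k=n_1+kq+a$ for $1\le k\le r$. These $rq$ indices are distinct and at most $2n_1$. Let $v$ be the average of the $q$ resulting functions. Averaging the matrix inequalities gives
$$
I\preceq\Big(1536+\frac{10n}{rq}\Big)G+10\int v\varphi\varphi^\top dP\preceq1856\Big(G+\int v\varphi\varphi^\top dP\Big).
$$
So $v$ is admissible. Inequality (6) follows from Lemma C.4 and $b_q\le\delta(q)$.

By (5), $U\le\mathbf 1\{G''\not\succeq2^{-16}I\}\int v\,dP$. The two factors depend on observations at least $n_1$ apart. Lemmas C.1 and C.3 give
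$$
\mathbb EU\le C\delta(cn/d)\{e^{-cn/\ell(d)}+\delta(cn)\}+b_{n_1}\le C\rho(cn,d).\qquad∎
$$

### B.2. Proof of Theorem 4.2 and Remark 4.3

Fix $m$ and take expectations in Proposition 2.4. We have $\mathbb E\|\lambda-\lambda_m\|_n^2=\|\lambda-\lambda_m\|^2$ and $\mathbb E\bar Y=\|\lambda\|_1$.

Since $U_m$ is a function of $\mathbf X$, Lemma C.6 and Proposition 4.1 give $\mathbb E[\hat B^2U_m]\le C\mu^2\rho(cn,d_m)$. The event $\{\hat B<B\}$ is empty if $B\le\xi$. Otherwise Lemma C.6 bounds its probability, and $\delta(cn)\le\rho(cn,d_m)$. This proves the first inequality. Inequality (2) follows from Example 2.3(b) with $\theta=1$.

For the remark, let $N_j$ be the number of covariates in the cell $\mathbb X_j$, and let $\Sigma_j$ be the sum of their counts. Replace $\hat B$ by
$$\hat B'=\hat B\vee2^{18}\max_j\frac{\Sigma_j}{N_j\vee nP(\mathbb X_j)}.$$
Given $\mathbf X$, each ratio has mean at most $B$ and variance at most $BM/(c_\Pi n)$. As $M^2\le c_\Pi n$, we get $\mathbb E[\hat B'^2\mid\mathbf X]\le C\mu^2$.

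Now let $B>\xi$. On some cell $\mathbb X_j$ we have $\lambda\ge B/2$ almost everywhere. We have $\hat B'\ge B$ as soon as $N_j\ge2^{-16}nP(\mathbb X_j)$ and $\Sigma_j\ge N_jB/4$. Apply Lemma C.3 to the normalized indicator of this cell with $d=M/c_\Pi$, for which $\ell(d)\lesssim d^3\lesssim n/\log^3n$. Then apply (10) below with $k=1$. Together they give $\mathbb P(\hat B'<B)\le C\{\delta(cn)+e^{-c'\log^3n}\}$, and the preceding argument applies. ∎

### B.3. Proof of Theorem 4.4

Let $E_1,\dots,E_D$ be the histogram intervals. It suffices to obtain each term separately from Lemma C.7.

*First term.* Take independent covariates, $a=\xi/2$ and $g_j=\gamma\mathbf 1_{E_j}$ with $\gamma^2=\xi D/(4n)\le\xi^2/4$. Then $n\|g_j\|^2/(4a)=1/8$, so the risk is at least $c\gamma^2$.

*Second term.* Take the process of Lemma C.8(i) with $u=b_{q-1}/2\ge1/D$. Take $a=0$, and $g_j=\xi\mathbf 1_{E_j}$ for the $\lfloor uD\rfloor\ge uD/2$ intervals inside $[0,u)$. The risk is at least $c\xi^2ue^{-4n/(qD)}$.

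*Third term.* Take the process of Lemma C.8(ii), $a=0$, and $g_j=\xi\mathbf 1_{E_j}$ for all $j$. The risk is at least $c\xi^2b_{2n}$. ∎

### B.4. Proofs of Corollaries 4.5 and 4.6

The upper bound in Corollary 4.5 follows from Theorem 4.2 for the histogram model and from Example 2.3(b).

For the lower bound, use Theorem 4.4 with $q=\lfloor\min\{n/D,(D/2)^{1/\theta}\}\rfloor\ge1$. Then
$$
b_{q-1}\ge q^{-\theta}\ge\max\{2/D,(D/n)^\theta\},\qquad \frac n{qD}\le2+\frac{2^{1+1/\theta}n}{D^{1+1/\theta}},\qquad b_{2n}\ge(2n)^{-\theta}.
$$

In Corollary 4.6, (i) implies (ii) by Theorem 4.2 with $\xi=1$ and Example 2.3(b),(c).

Conversely, assume (ii), and consider any $k$ with $b_k\ge1/k$. Take $D=2k$, $q=k+1$, $n=qD$, and the collection consisting of the histogram model alone. Theorem 4.4 gives $cb_k\le Kw_{2k(k+1)}/(k+1)$, which implies (i). ∎

### B.5. Proof of Theorem 4.7

On $\Theta$ we have $\|\lambda-\lambda_m\|^2\le Rm^{-2s}$. Let $m_*$ be the largest power of two not exceeding $\min\{n^{1/(2s+1)},n^{\theta/(\theta+\sigma)}\}$. Then $m_*/n\le m_*^{-2s}\lesssim\Psi_n$.

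*Upper bound for $s\le1/2$.* Here $\sigma=2s$, so $(m_*/n)^\theta\le m_*^{-2s}$. Apply Theorem 4.2 at $m_*$.

*Upper bound for $s>1/2$.* By the Cauchy–Schwarz inequality, $\|\lambda-\lambda_m\|_\infty^2\lesssim m^{1-2s}$, and the elements of $\Theta$ have equicontinuous versions. So a single $p>0$ serves for all $\lambda\in\Theta$ with $B>1$. By Lemma C.6, the two remainders in Proposition 2.4 have expectation $\lesssim n^{-1}+n^{-\theta}$. We may assume $n\ge4$.

We use Proposition 2.4 at a random index. Let $\tilde m$ be the largest $m\in\{1,2,4,\dots,m_*\}$ with $U_m=0$, and let $\tilde m=1$ if there is none. Then
$$\mathbb E[\hat B^2U_{\tilde m}]\lesssim\mathbb EU_1\lesssim n^{-\theta},\qquad \mathbb E[\bar Yd_{\tilde m}/n]\lesssim m_*/n.$$
Put $e_m=\|\lambda-\lambda_m\|^2+\|\lambda-\lambda_m\|_n^2$. With the sum running over powers of two,
$$
e_{\tilde m}\le e_{m_*}+\sum_{m<m_*}e_m\mathbf 1\{U_{2m}>0\}.
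$$

If $U_{2m}>0$, both matrix inequalities in (5) fail for the model $2m$. Every index $i\le n$ is at distance at least $n_1$ from one of the two stretches that define these matrices. Apply Lemmas C.1 and C.3 to that stretch, and average over $i$. This gives
$$
\mathbb E[e_m\mathbf 1\{U_{2m}>0\}]\lesssim m^{-2s}\exp(-c'n/m^{1+1/\theta})+m^{1-2s}n^{-\theta},
$$
where $c'>0$ depends on $b$. Since $n/m^{1+1/\theta}\ge m_*/m$ and $s>1/2$, the sum over $m$ is $\lesssim m_*^{-2s}+n^{-\theta}$. This proves the upper bound.

*Lower bound.* Fix a non-zero smooth function $g:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For integers $1\le J\le D$, put $g_j(x)=\gamma g(Dx-j+1)$ for $j\le J$.

Let $f$ be a sum of some of the $g_j$, and let $k>s$ be an integer. Then $\|f\|^2\lesssim\gamma^2J/D$ and $\|f^{(k)}\|^2\lesssim\gamma^2JD^{2k-1}$. Hölder's inequality gives $\sum_j|j|^{2s}\langle f,\phi_j\rangle^2\lesssim\gamma^2JD^{2s-1}$.

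Hence $L/2+f\in\Theta$ if $\gamma^2$ is a sufficiently small fixed multiple of $\min(1,D^{1-2s}/J)$. For this choice,
$$
\sum_{j\le J}\|g_j\|^2\asymp\min(J/D,\,D^{-2s}).
$$
We apply Lemma C.7 with $a=L/2$ in three ways.

1. Take independent covariates and $J=D=\lceil n^{1/(2s+1)}\rceil$. Then $n\|g_j\|^2\lesssim1$, which gives the first term of $\Psi_n$.
2. Take $q=\lceil n^{\sigma/(\theta+\sigma)}\rceil$, $u=q^{-\theta}/2$, $D=\lceil2^{1+\theta}n^{\theta/(\theta+\sigma)}\rceil$ and $J=\lfloor uD\rfloor\ge1$. Then $qD\ge n$ and $J/D\asymp D^{-\sigma}\ge D^{-2s}$. Under the process of Lemma C.8(i), each support is missed with probability at least $e^{-6}$. This gives the second term.
3. Take $D=2$, $J=1$ and the process of Lemma C.8(ii). This gives the third term. ∎

## Appendix C. Technical lemmata

**Lemma C.1.** *Consider a stationary sequence with mixing coefficients at most $b$. Let $V,V'$ be functions of the sequence, and let $h$ be measurable with values in $[0,1]$. Replacing the joint law of $(V,V')$ by the product of its marginals changes $\mathbb Eh(V,V')$*

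*(i) by at most $b_k$, if $V$ depends on times $\le i$ and $V'$ on times $\ge i+k$;*

*(ii) by at most $3b_k$, if $V$ depends on time $i$ only and $V'$ on times $j$ with $|j-i|\ge k$.*

*Proof.* Part (i) is the definition. For (ii), two applications of (i) show that the joint law of past, present and future is within $2b_k$ of the product of the three marginals. Restoring the joint law of past and future costs at most $b_k$. ∎

In the next two lemmata, $(Z_i)$ is a stationary sequence in $\mathbb R^D$ with mixing coefficients at most $b$, such that $\mathbb EZ_iZ_i^\top=I$ and $|Z_i|^2\le d$. We put $G=n^{-1}\sum_{i\le n}Z_iZ_i^\top$, and $N(x)$ denotes the number of eigenvalues of $G$ that are at most $x$.

The first proof deletes a neighbourhood of each observation, as in Stein's method for dependent variables. It then compares spectral projections in the manner of Davis and Kahan [DK70].

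**Lemma C.2.** $\ \mathbb EN(1/96)\le6d\,\delta\big(n/(576d)\big)$.

*Proof.* Fix $q\ge1$ and $x>0$. Split $\{1,\dots,n\}$ into consecutive blocks $K_l$ of length $q$, the last possibly shorter. Let $\Delta_l$ be the contribution to $G$ of $K_l$ and its adjacent blocks. Then
$$0\preceq\Delta_l\preceq\varepsilon I\quad\text{with }\varepsilon=3qd/n,\qquad\sum_l\Delta_l\preceq3G.$$
Let $\Pi$ be the spectral projection of $G$ for the eigenvalues at most $x$. Let $\Pi_l$ be that of $G-\Delta_l$ for the eigenvalues at most $x-2\varepsilon$.

If $(G-\Delta_l)e=\alpha e$ and $Ge'=\alpha'e'$, then $e^\top\Delta_le'=(\alpha'-\alpha)e^\top e'$. Sum the squares over orthonormal eigenvectors with $\alpha\le x-2\varepsilon$ and $\alpha'>x$. This gives
$$
\|\Pi_l(I-\Pi)\|_F\le\frac{\|\Pi_l\Delta_l\|_F}{2\varepsilon}\le\frac{\|\Pi_l\Delta_l^{1/2}\|_F}{2\sqrt\varepsilon}.
$$
Writing $\Pi_l=\Pi_l\Pi+\Pi_l(I-\Pi)$, we obtain
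$$\|\Pi_l\Delta_l^{1/2}\|_F\le\|\Pi\Delta_l^{1/2}\|_F+\tfrac12\|\Pi_l\Delta_l^{1/2}\|_F.$$
Hence $\operatorname{tr}(\Pi_l\Delta_l)\le4\operatorname{tr}(\Pi\Delta_l)$, and
$$
\frac1n\sum_l\sum_{i\in K_l}|\Pi_lZ_i|^2\le\sum_l\operatorname{tr}(\Pi_l\Delta_l)\le12\operatorname{tr}(\Pi G)\le12xN(x).
$$

For $i\in K_l$, Lemma C.1(ii) gives $\mathbb E|\Pi_lZ_i|^2\ge\mathbb E\operatorname{tr}\Pi_l-3db_q$. Moreover $\operatorname{tr}\Pi_l\ge N(x-2\varepsilon)$, because $G-\Delta_l\preceq G$. Therefore
$$
\mathbb EN(x-6qd/n)\le12x\,\mathbb EN(x)+3db_q. \tag{7}
$$

Let $J$ be maximal with $T_J\le n/(576d)$. For $j\le J$ put $x_j=1/48-6dT_j/n\ge1/96$ and $a_j=\mathbb EN(x_j)/d$. Then $a_0\le D/d\le1$. Inequality (7) with $q=q_j$ gives $a_j\le a_{j-1}/4+3\cdot2^{-j}$. By induction, $a_J\le6\cdot2^{-J}$. ∎

**Lemma C.3.** $\ \mathbb P(G\not\succeq2^{-16}I)\le C\{e^{-cn/\ell(d)}+\delta(cn)\}$.

*Proof.* Put $w=\lceil576\,\ell(d)\rceil$. We may assume $n\ge2w$, since otherwise the bound is trivial for large $C$. Call an index $t$ *good* if $w^{-1}\sum_{i=t}^{t+w-1}Z_iZ_i^\top\succeq I/96$. By Lemma C.2 and the definition of $\ell$, this event has probability $\pi\ge1/2$.

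The scalar sequence $Z_t'=\pi^{-1/2}\mathbf 1\{t\text{ is good}\}$ satisfies the hypotheses of Lemma C.2 with $d=2$ and $b'_k=b_{(k-w)_+}$. For this sequence $T_j'=jw+T_j$. Let $\delta'$ be the associated function.

Apply Lemma C.2 to the $n-w+1\ge n/2$ windows contained in $\{1,\dots,n\}$. Outside an event of probability at most $12\delta'(n/2304)$, at least $n/384$ of them are good. Each observation lies in at most $w$ windows, so in that case $G\succeq I/(384\cdot96)\succeq2^{-16}I$.

Finally, if $\delta'(x)=2^{-j}$, then $(j+1)w>x/2$ or $T_{j+1}>x/2$. Hence $\delta'(x)\le2\cdot2^{-x/(2w)}+\delta(x/2)$. ∎

The next lemma converts a small number of deficient directions into a small uncovered mass. It adapts the barrier method of Batson, Spielman and Srivastava [BSS12], which Srivastava and Vershynin [SV13] applied to independent random vectors. Here the barrier is restricted to a subspace, and updates that would be too large are replaced by their $P$-integrals.

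**Lemma C.4.** *Let Assumption 2.2 hold. Let $\int\varphi\varphi^\top dP=I$, $|\varphi|^2\le d$ and $r=\lceil100d\rceil$. Let $i_0<\dots<i_r$ be positive integers with gaps at least $q$. Let $\Pi$ be an orthogonal projection determined by $X_1,\dots,X_{i_0}$. Then there is a random function $v:\mathbb X\to[0,1]$, determined by $X_1,\dots,X_{i_r}$, such that*
$$
I\preceq2(I-\Pi)+\frac{10}r\sum_{k=1}^r\varphi\varphi^\top(X_{i_k})+10\int v\varphi\varphi^\top dP,\qquad \mathbb E\int v\,dP\le\frac{\mathbb E\operatorname{tr}\Pi}d+5b_q .
$$

*Proof.* We define positive definite matrices $A_k$, starting from $A_0=I$, and put $F_k=\operatorname{tr}(\Pi A_k^{-1})$.

If $F_{k-1}>d$, set $A_k=A_{k-1}$ and $H_k\equiv0$. Otherwise write $A=A_{k-1}$ and $H_k(x)=|\Pi A^{-1}\varphi(x)|^2$, and set $A_k=A+\Delta_+-\Delta_-$, where
$$
\Delta_+=\frac{10}r\Big\{(\varphi\varphi^\top\mathbf 1_{\{H_k\le d\}})(X_{i_k})+\int_{\{H_k>d\}}\varphi\varphi^\top dP\Big\},\qquad\Delta_-=\frac2r\Pi .
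$$
For all $k\le r$ we have $A_k+2\Pi\succeq I$.

*Size of an update.* Suppose $F_{k-1}\le d$. If $e$ is a unit eigenvector of $A$ with eigenvalue $\alpha$, then $1\le\alpha+2|\Pi e|^2$. Hence $\alpha^{-1}\le1+2F_{k-1}\le3d$, that is, $I\preceq3dA$.

If $H_k(x)\le d$, then $y=A^{-1}\varphi(x)$ satisfies
$$|y|^2\le y^\top(A+2\Pi)y\le\sqrt d\,|y|+2d.$$
So $|y|\le2\sqrt d$ and $\varphi(x)^\top A^{-1}\varphi(x)\le2d$, which means $\varphi\varphi^\top(x)\preceq2dA$. Consequently $\Delta_+\preceq A/2$ and $\Delta_-\preceq A/4$. In particular, $A_k$ is positive definite.

*Drift.* For $0\preceq V_+\preceq I/2$ and $0\preceq V_-\preceq I/4$, operator convexity of the inverse gives
$$
(I+V_+-V_-)^{-1}\preceq\tfrac12(I+2V_+)^{-1}+\tfrac12(I-2V_-)^{-1}\preceq I-\tfrac12V_++2V_- .
$$
Apply this with $V_\pm=A^{-1/2}\Delta_\pm A^{-1/2}$. Since $\operatorname{tr}(\Pi A^{-1}\Pi A^{-1})\le\operatorname{tr}(\Pi A^{-2})=\int H_k\,dP$, we get
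$$
F_k\le F_{k-1}-\frac5r\Big\{(H_k\mathbf 1_{\{H_k\le d\}})(X_{i_k})+\int_{\{H_k>d\}}H_k\,dP\Big\}+\frac4r\int H_k\,dP .
$$
This also holds when $F_{k-1}>d$.

The function $H_k$ is determined by the covariates up to time $i_{k-1}$. By Lemma C.1(i), the expression in braces has expectation at least $\mathbb E\int H_k\,dP-db_q$. Summing over $k$ gives
$$
\mathbb EF_r+\frac1r\sum_{k=1}^r\mathbb E\int H_k\,dP\le\mathbb E\operatorname{tr}\Pi+5db_q. \tag{8}
$$

*Choice of $v$.* If $F_r>d$, take $v\equiv1$; the matrix inequality is then trivial. Otherwise all $r$ updates were made. Take $v=r^{-1}\sum_k\mathbf 1_{\{H_k>d\}}$; the matrix inequality is then $A_r\succeq0$. In both cases $d\int v\,dP\le F_r+r^{-1}\sum_k\int H_k\,dP$, and (8) completes the proof. ∎

**Lemma C.5.** *With $\nu$ as in Appendix A.1, let $\chi_m=\sup\{\nu(t):t\in S_m,\ \|t\|_n^2+\|t\|^2\le1\}$. Under Assumption 2.1 there is $\zeta\ge0$ with $\mathbb E[\zeta\mid\mathbf X]\le C(1+B)/n$ such that*
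$$\chi_m^2\le36\bar Yd_m/n+\zeta\qquad\text{for all }m.$$

*Proof.* All expectations are conditional on $\mathbf X$. Put $\Lambda=\sum_i\lambda(X_i)$ and $h_m=\min(1,d_m/n)$. The case $\Lambda=0$ is trivial.

Let $G$ be the empirical Gram matrix of $S_m$, and let $z=n^{-1}\sum_i(Y_i-\lambda(X_i))\varphi(X_i)$. Then $\chi_m^2=z^\top(G+I)^{-1}z$. Since $n^{-1}\varphi(X_i)^\top(G+I)^{-1}\varphi(X_i)\le h_m$, we have $\mathbb E[n\chi_m^2]\le h_m\Lambda$.

For $j\ge0$, group together the models with $2^{-j-1}<h_m\le2^{-j}$. For a non-empty group, let $Z_j$ be the value of $\sqrt n\chi_m$ at its largest model, and put $V_j=2^{-j}\Lambda$. Then $\mathbb EZ_j^2\le V_j$.

The variable $Z_j$ is a supremum of sums $\sum_ia_i(Y_i-\lambda(X_i))$ over a symmetric subset of the Euclidean unit ball. By Lemma D.1, $R_j=(Z_j-2\sqrt{V_j})_+$ satisfies $\mathbb ER_j^4\le C(1+B)^2$. If $Z_j^2>9V_j$, then $R_j>\sqrt{V_j}$, and so $Z_j^2\le9R_j^2\le9R_j^4/V_j$. As the $V_j$ form a geometric sequence,
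$$
\sum_j\mathbb E(Z_j^2-9V_j)_+\le\sum_{j\ge0}\min\Big\{V_j,\frac{C(1+B)^2}{V_j}\Big\}\le C(1+B). \tag{9}
$$

For $m$ in group $j$, nestedness gives $n\chi_m^2\le Z_j^2$. Also
$$9V_j\le18h_m\Lambda\le36d_m\bar Y+18(\Lambda-2n\bar Y)_+.$$
Finally, $(\Lambda-2n\bar Y)_+\le(\Lambda-n\bar Y)^2/\Lambda$, and the right side has mean one. By (9), the choice $n\zeta=18(\Lambda-2n\bar Y)_++\sum_j(Z_j^2-9V_j)_+$ works. ∎

**Lemma C.6.** *We have $\mathbb E[\hat B^2\mid\mathbf X]\le C\mu^2$. If $B>\xi$ and Assumption 2.2 holds, then $\mathbb P(\hat B<B)\le C\{\delta(cn)+e^{-c_*n}\}$, where $c_*>0$ depends only on $p$ and $b$.*

*Proof.* The $k$th factorial moment of $\mathrm{Poisson}(a)$ is $a^k$, so $\mathbb E[M_k\mid\mathbf X]\le B^k$. For $x\ge2$, Markov's inequality gives
$$\mathbb P\Big(\max_{k\ge3}M_k^{1/k}>xB\ \Big|\ \mathbf X\Big)\le\sum_{k\ge3}x^{-k}\le2x^{-3}.$$
This proves the first claim.

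Now let $B>\xi$ and $a=B/2\ge1/2$. Let $K$ be a set of indices, determined by $\mathbf X$, on which $\lambda(X_i)\ge a$. For every $k\ge1$ there is $c_k>0$, depending only on $k$, such that
$$
\mathbb P\Big(\sum_{i\in K}(Y_i)_k\le|K|a^k/2\ \Big|\ \mathbf X\Big)\le e^{-c_k|K|}. \tag{10}
$$
Indeed, by stochastic monotonicity we may take all the means equal to $a$. As $a\ge1/2$, we then have $\mathbb E(Y_i)_k^2\le\mathbb EY_i^{2k}\le C_ka^{2k}$. Chernoff's method with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives (10) with $c_k=1/(8C_k)$.

Take $K=\{i\le n:\lambda(X_i)\ge a\}$. Apply Lemma C.3 to the normalized indicator of $\{\lambda\ge a\}$, with $d=1/p$. It shows that $|K|\ge2^{-16}np$ outside an event of probability at most $C\{e^{-cn/\ell(1/p)}+\delta(cn)\}$.

Choose $k=17+\lceil\log_2(1/p)\rceil$. Outside that event and the event in (10), we have $M_k\ge2^{-17}pa^k\ge(B/4)^k$. Hence $\hat B\ge B$. ∎

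The following is a form of Assouad's lemma.

**Lemma C.7.** *Let $g_1,\dots,g_J\ge0$ be bounded and supported on disjoint sets $E_1,\dots,E_J$. Let $a\ge0$, and put $\lambda_\tau=a+\sum_j\tau_jg_j$ for $\tau\in\{0,1\}^J$. For every stationary design with marginal $P$ and every estimator $\tilde\lambda$,*
$$
\max_\tau\mathbb E_\tau\|\tilde\lambda-\lambda_\tau\|^2\ge\frac18\sum_j\|g_j\|^2\max\Big\{\mathbb P(X_1,\dots,X_n\notin E_j),\ e^{-n\|g_j\|^2/(4a)}\Big\}.
$$
*The exponential is read as zero if $a=0$.*

*Proof.* Given $\mathbf X$, two hypotheses that differ only in $\tau_j$ have squared Hellinger affinity
$$\alpha_j=\exp\Big(-\sum_i\big(\sqrt{a+g_j(X_i)}-\sqrt a\big)^2\Big).$$
By Le Cam's inequality, the minimum of their densities has integral at least $\alpha_j/2$. Their two squared losses on $E_j$ sum to at least $\|g_j\|^2/2$. Averaging over $\tau$ and $\mathbf X$ therefore bounds the risk below by $\frac18\sum_j\|g_j\|^2\,\mathbb E\alpha_j$.

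We have $\alpha_j=1$ when $E_j$ is missed. For $a>0$, the bound $(\sqrt{a+g}-\sqrt a)^2\le g^2/(4a)$ and Jensen's inequality give $\mathbb E\alpha_j\ge e^{-n\|g_j\|^2/(4a)}$. ∎

Designs that repeat a covariate are a familiar source of lower bounds under mixing. We use a finitely dependent version.

**Lemma C.8.** *(i) Let $q\ge1$ and $0<u\le b_{q-1}/2$. There is a process in $\mathcal P(b)$ for which $X_1,\dots,X_n$ miss any given interval of length $h$ in $[0,u)$ with probability at least $e^{-2-4nh/q}$.*

*(ii) There is a process in $\mathcal P(b)$ for which $X_1,\dots,X_n$ miss any given interval of length at most $1/2$ with probability at least $b_{2n}/12$.*

*Proof.* (i) Mark the integers independently with probability $\pi=1-(1-u)^{1/q}$. Note that $\pi\le\min(u,2u/q)$. Independently of the marks and of each other, draw $V_i$ uniform on $[0,u)$ and $V_i'$ uniform on $[u,1)$.

If $(i-q,i]$ contains a marked integer, put $X_i=V_j$ for the latest such integer $j$. Otherwise put $X_i=V_i'$. The first case has probability $u$, so the process is stationary with uniform marginal.

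Clearly $\beta_k=0$ for $k\ge q$. For smaller $k$, resample all marks and variables at times $\le0$. The new future $(X_i)_{i\ge1}$ is independent of the original past. It agrees with the original future unless one of the two versions has a mark in $(-q,0]$. Thus $\beta_k\le2u\le b_k$ for $1\le k<q$.

The interval is missed if no marked $j\in(1-q,n]$ has $V_j$ in it. Since $\pi h/u\le1/2$, this has probability at least
$$(1-\pi h/u)^{n+q}\ge e^{-4h(n+q)/q}\ge e^{-2-4nh/q}.$$

(ii) We may assume $b_{2n}>0$. Use the same construction with $q=2n$ and $u=b_{2n}/2$, but with $V_i$ and $V_i'$ both uniform on $[0,1)$. The process belongs to $\mathcal P(b)$ by the same argument.

If there is a mark in $(-n,0]$ and none in $[1,n]$, then $X_1=\dots=X_n$, and the common value is uniform. This event has probability $(1-\sqrt{1-u})\sqrt{1-u}\ge u/3$. ∎

## Appendix D. A concentration inequality

We use the following special case of Reynaud-Bouret's inequality for suprema of Poisson integrals [RB03, Corollary 2]. It is obtained by taking a Poisson process on $\{1,\dots,n\}$.

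**Lemma D.1.** *Let $Y_1,\dots,Y_n$ be independent Poisson variables with means at most $B$. Let $\mathcal A$ be a subset of the Euclidean unit ball of $\mathbb R^n$, and put $Z=\sup_{a\in\mathcal A}|\sum_ia_i(Y_i-\mathbb EY_i)|$. Then, for all $x>0$,*
$$\mathbb P\big(Z\ge2\mathbb EZ+C(\sqrt{Bx}+x)\big)\le e^{-x}.$$
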